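# Almost Everywhere Higher-Order Differentiability of Smooth Minimax Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a $C^r$ function be successively minimized and maximized over compact manifolds of positive dimensions $m_1,\dots,m_s$, and assume $r>\mu:=(m_1+1)\cdots(m_s+1)$. We prove that the value, as a function of the remaining variables, has Taylor expansions of every order $k<r/\mu$ almost everywhere. This extends to minimax problems with infinitely many inequality constraints, without a constraint qualification, provided that the constraint level is one of the parameters. For $s\ge2$ alternating operations, expansions of order $(r-1)/\mu+9/10$ can fail on a set of positive measure. In that case data of class $C^{k\mu+1}$, with $k$ a positive integer, give order $k$ and in general not order $k+1$.

## 1. Introduction

The subject of this paper is the parametric minimax problem

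$$
\text{minimize}\ \ \sup_{\alpha\in Q}f_\alpha(w,x)\qquad\text{subject to}\ \ \sup_{\beta\in B}g_\beta(w,x)\le u,\quad x\in C, \tag{P}
$$

where $w\in\mathbb R^p$ and $u\in\mathbb R$. Here $C$ is a compact manifold of dimension $n\ge1$, and $Q$, $B$ are compact manifolds of dimension at most $m$, with $m\ge1$. The data are of class $C^r$ in all variables, including the indices. We also treat values with any number of levels,

$$
v(w)=\min_{x_1\in X_1}\ \max_{x_2\in X_2}\ \min_{x_3\in X_3}\cdots\ F(w,x_1,\dots,x_s),\qquad \dim X_i=m_i\ge1. \tag{1.1}
$$

Luu and Oettli [10] gave optimality conditions of arbitrary order for (P) with fixed parameters, which apply to lower and upper directional derivatives of order $k$. These derivatives are defined recursively, and each requires the preceding ones to be finite. This raises a basic question: up to what order do they exist and agree for the nonsmooth functions that minimax problems produce?

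Sensitivity theory gives expansions at a prescribed parameter under regularity conditions (see [5], [7]). Without such conditions, the function (1.1) is differentiable almost everywhere by Rademacher's theorem. For $s=1$ and $r\ge2$ it is twice differentiable almost everywhere by Alexandrov's theorem. For $s\ge2$ it need be neither semiconvex nor semiconcave. Maxima of smooth families were studied by Yomdin [14], [15], and Sard theorems for them appear in [1].

We answer the question to within less than one order. Put $\mu=\prod_i(m_i+1)$, so that $\mu=(n+1)(m+1)$ for (P). Let $\kappa$ be the supremum of the orders of expansion that hold almost everywhere for all $C^r$ data. For $s\ge2$ and $r>\mu$ we prove

$$
\frac r\mu\ \le\ \kappa\ \le\ \frac{r-1}{\mu}+\frac9{10}. \tag{1.2}
$$

So the costs of the levels multiply, and the number of parameters plays no role. For example, with $s\ge2$ scalar moves, data of class $C^{k2^s+1}$ guarantee exactly $k$ whole orders. No uniqueness of solutions, constraint qualification or second-order condition is assumed.

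We follow Yomdin's method of replacing the data by Taylor polynomials on a grid of mesh $1/N$ and deducing regularity from semialgebraic approximation [15]. The product $\mu$ is familiar from quantifier elimination [2]. Direct elimination, however, leaves about $N^{\mu-1}$ candidate formulas over each grid cube, and comparing them in pairs leads to $2\mu-1$ in place of $\mu$. For a single envelope, Sharir's theorem [11] shows that most such comparisons are irrelevant. Our main tool is a decomposition theorem that avoids this loss through any number of alternations. Its proof uses the polynomial partitions of Guth and Katz [9], in the form developed by Guth [8].

Section 2 contains the decomposition theorem. The expansions are derived in Section 3, and Section 4 constructs the examples that give the upper bound in (1.2).

## 2. A Decomposition Theorem for Minimax Values

A semialgebraic set has *complexity at most $b$* if it is a Boolean combination of sign conditions on at most $b$ polynomials of degree at most $b$. The complexity of a function is that of its graph. We recall four facts. Their constants may depend on the dimension $l$, but never on the coefficients of the polynomials.

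**(S1)** A set defined by a fixed first-order formula from sets of bounded complexity has bounded complexity. The boundary of a set of bounded complexity lies in the zero set of a nonzero polynomial of bounded degree. For each $d$, a semialgebraic function on $\mathbb R^l$ is $C^d$ on a dense open semialgebraic set. (See [3].)

**(S2)** Given $t\ge2$ polynomials of bounded degree, $\mathbb R^l$ can be divided into $t^{O(1)}$ sets of bounded complexity on which all of them have constant sign. (This is cylindrical decomposition [3].)

**(S3)** If $P\ne0$ has degree at most $E\ge1$, then $\{P\ne0\}$ has $O(E^l)$ connected components. The zero set of a nonzero polynomial of degree at most $b$ meets $O_b(E^{l-1})$ of them [12, Theorem A.2].

**(S4)** For $H\le\lambda$, the part of such a zero set in a cube of side $\lambda$ can be covered by $O_b((\lambda/H)^{l-1})$ cubes of side $H$ [13].

Let $E$ be a positive integer. An *$E$-system* is a list $P_1,\dots,P_t$ of at most $E$ nonzero polynomials whose degrees add up to at most $E$. Its *regions* are the sets $\{\sigma_1P_1>0,\dots,\sigma_tP_t>0\}$ with $\sigma\in\{\pm1\}^t$.

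Let $\Gamma$ be a finite family of bounded subsets of $\mathbb R^l$, with repetitions allowed. For a nonzero polynomial $P$, count the pairs $(\gamma,U)$ in which $\gamma\in\Gamma$ meets the component $U$ of $\{P\ne0\}$. Denote by $I_E(\Gamma)$ the maximum of this count over $\deg P\le E$.

The first lemma is Guth's argument [8], written for arbitrary sets.

**Lemma 2.1:** *There is an $E$-system each of whose regions meets at most $O_l(E^{-l}I_E(\Gamma))$ members of $\Gamma$.*

**Proof:** Take $t$ maximal with $\sum_{j=1}^t l\lfloor2^{j/l}\rfloor\le E$. Then $2^{-t}=O_l(E^{-l})$. The case $t=0$ is trivial. The polynomials of degree at most $l\lfloor2^{j/l}\rfloor$ form a space of dimension greater than $2^j$. Let $P_j$ range over the unit sphere $S^{2^{j-1}}$ of a subspace of dimension $2^{j-1}+1$. Omit the empty members of $\Gamma$, and for $K>0$ define the continuous functions

$$
n_\sigma(P_1,\dots,P_t)=\sum_{\gamma\in\Gamma}\ \sup_{x\in\gamma}\ \min\Big\{1,\ K\big(\min_j\sigma_jP_j(x)\big)_+\Big\}.
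$$

We use the following Borsuk–Ulam theorem from [8]. Suppose that for every nonempty $J\subset\{1,\dots,t\}$ a continuous real function on $\prod_jS^{2^{j-1}}$ is given. Suppose that the antipodal map of the $j$th factor reverses its sign if $j\in J$ and preserves it otherwise. Then these functions have a common zero.

Apply this to the functions $\sum_\sigma(\prod_{j\in J}\sigma_j)n_\sigma$. At a common zero all the $n_\sigma$ are equal. Their sum is at most $I_E(\Gamma)$, so each is at most $2^{-t}I_E(\Gamma)$.

Now let $K\to\infty$ along a sequence for which the chosen systems converge. If $\gamma$ meets a region of the limit system, the corresponding term of $n_\sigma$ equals $1$ for large $K$. Hence the limit system has the required property. ∎

The next lemma shows that the sets on which the members of a family attain their maximum cross, on average, as few components as hypersurfaces do.

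**Lemma 2.2:** *Let $\varphi_1,\dots,\varphi_K:\mathbb R^l\to\mathbb R$ have complexity at most $b$, and let $c\subset\mathbb R^l$ be bounded. Let $\gamma_i$ be the set of points of $c$ at which $i$ is the least index attaining $\max_j\varphi_j$. Then*

$$
I_E(\{\gamma_1,\dots,\gamma_K\})\le O_{l,b}(KE^{l-1})+O_{l,E}(1).
$$

**Proof:** Fix $P\neq0$ of degree at most $E$, and let $M=O(E^l)$ be the number of components of $\{P\ne0\}$. Call the set of components met by $\gamma_i$ the *pattern* of $i$. At most $2^M$ indices have a pattern shared by no other index. Together they contribute at most $M2^M$ pairs.

Suppose that $i<j$ have the same pattern. Every component in that pattern contains a point where $\varphi_i\ge\varphi_j$ and a point where $\varphi_i<\varphi_j$. Being connected, it meets the boundary of $\{\varphi_i\ge\varphi_j\}$. By (S1) and (S3), the pattern has $O_{l,b}(E^{l-1})$ elements. ∎

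We now fix the spaces. Let $Y\subset\mathbb R^\nu$ be a closed unit cube. Let $X_i\subset\mathbb R^{m_i}$, $m_i\ge1$, be a nonempty finite union of disjoint closed unit cubes. All cubes are parallel to the axes, and these unit cubes have integer vertices. For $0\le j\le s$ put

$$
Z_j=Y\times X_1\times\dots\times X_j,\qquad l_j=\dim Z_j,\qquad \mu_j=\prod_{i>j}(m_i+1).
$$

Thus $\mu_s=1$ and $\mu_0=\mu$. We write $\pi$ for the projection that forgets the last block of variables. A *cell* is a nonempty set defined by finitely many simultaneous strict polynomial inequalities.

**Definition 2.3:** A *tower of height $j$* consists of finite families $\mathcal P_0,\dots,\mathcal P_j$ such that:

(a) the members of $\mathcal P_i$ are disjoint cells in $Z_i$ whose union is dense in $Z_i$;

(b) for $i\ge1$, every $c\in\mathcal P_i$ projects into some $a\in\mathcal P_{i-1}$. We call $c$ a *child* of $a$.

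The tower has *width at most $D$* if $|\mathcal P_0|\le D^\nu$ and every member of $\mathcal P_{i-1}$ has at most $D^{m_i}$ children. It has *mesh at most $\lambda$* if every member of $\mathcal P_0$ lies in a cube of side $\lambda$.

A child is not required to project onto its parent. Since the cells are semialgebraic, $\mathcal P_i$ covers $Z_i$ up to a null set.

**Lemma 2.4:** *Let a tower of height $j$, width at most $D$ and mesh at most $\lambda$ be given, together with an $E$-system for each $c\in\mathcal P_j$. Then there is a tower of height $j$, width at most $A_0ED$ and mesh at most $\lambda/E$, where $A_0$ depends only on the dimensions, such that:*

*(i) every new cell of level $j$ lies in some $c\in\mathcal P_j$ and in one region of the system of $c$;*

*(ii) every new cell arises from an old one by adding $O(E)$ inequalities of degree at most $E$.*

**Proof:** We first assign systems to the cells of the lower levels, in descending order. Suppose that the cells of $\mathcal P_i$ have systems, and let $a\in\mathcal P_{i-1}$. Let $\Gamma_a$ consist of the sets $\pi(c\cap O)$, where $c$ is a child of $a$ and $O$ is a region of its system.

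Fix a child $c$, and let $P_c$ be the product of its system. Let $P\ne0$ be a polynomial on $\mathbb R^{l_{i-1}}$ of degree at most $E$. If $\pi(c\cap O)$ meets a component $U$ of $\{P\ne0\}$, then $O\cap\pi^{-1}(U)$ contains a component of $\{(P\circ\pi)P_c\ne0\}$. Different pairs $(O,U)$ give different components. By (S3),

$$
I_E(\Gamma_a)=O(D^{m_i}E^{l_i}).
$$

Since $l_i-l_{i-1}=m_i$, Lemma 2.1 provides an $E$-system each of whose regions meets $O((ED)^{m_i})$ members of $\Gamma_a$. Assign it to $a$.

We now build the new cells in ascending order. For $a\in\mathcal P_0$, divide a cube of side $\lambda$ containing $a$ into $E^\nu$ open cubes of side $\lambda/E$. The new cells in $a$ are the nonempty intersections of $a$, one such cube and one region of the system of $a$. There are $O(E^\nu)$ of them, by (S3) applied to the product of the system and the equations of the grid hyperplanes.

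Let $a'\subset a$ be a new cell of level $i-1$. Its children are the nonempty sets $c\cap O\cap\pi^{-1}(a')$, with $c$ and $O$ as above. Since $a'$ lies in one region of the system of $a$, it has $O((ED)^{m_i})$ children. Only zero sets of nonzero polynomials have been removed, so the new families form a tower. Properties (i) and (ii) hold by construction. ∎

Choose for each $i$ one of the operations $\sup$ and $\inf$, and denote it by $\operatorname{opt}_i$. For a bounded Borel function $\Phi$ on $Z_s$ define

$$
\Phi_s=\Phi,\qquad \Phi_{i-1}(z)=\operatorname{ess\,opt}_i\{\Phi_i(z,x_i):x_i\in X_i\}. \tag{2.1}
$$

The essential extrema refer to Lebesgue measure. These functions are Borel by Fubini's theorem.

**Theorem 2.5:** *For all $b$ and $\eta>0$ there is a constant $A$ with the following property. Let $N\ge2$ be an integer, and let $\Phi:Z_s\to[-M,M]$ be a Borel function of complexity at most $b$ on each open cube of the grid of mesh $1/N$. Then there are at most $AN^{\nu\mu+\eta}$ disjoint cells with dense union in $Y$ such that:*

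*(i) each lies in a cube of side $N^{-\mu}$ and is defined by at most $A\log N$ inequalities of degree at most $A$;*

*(ii) on each, $\Phi_0$ agrees almost everywhere with a function $\mathbb R^\nu\to[-M,M]$ of complexity at most $A$.*

**Proof:** The letter $A$ denotes various constants independent of $N$ and $\Phi$. We prove the following assertion by descending induction on $j$.

$(H_j)$ *For every $\eta>0$ there is a tower of height $j$, width at most $AN^{\mu_j+\eta}$ and mesh at most $N^{-\mu_j}$. Its cells are defined by at most $A\log N$ inequalities of degree at most $A$. On each $c\in\mathcal P_j$, the function $\Phi_j$ agrees almost everywhere with a function $\varphi_c:\mathbb R^{l_j}\to[-M,M]$ of complexity at most $A$.*

The grid gives $(H_s)$, and $(H_0)$ implies the theorem. Assume $(H_j)$ with $j\ge1$, and fix $0<\eta<1$. By symmetry we may suppose that $\operatorname{opt}_j=\sup$.

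By (S2), split each $c\in\mathcal P_j$ into at most $A(\log N)^A$ sets of bounded complexity. Replace each set by the interior of its part on which $\varphi_c$ is continuous. This removes only a null set. For each resulting set $S$ put

$$
\varphi_S(z)=\sup\big(\{-M\}\cup\{\varphi_c(z,x_j):(z,x_j)\in S\}\big).
$$

These functions have bounded complexity by (S1). On the open fibres of $S$, the supremum of $\varphi_c$ equals its essential supremum. Hence, by Fubini's theorem, on each $a\in\mathcal P_{j-1}$ the function $\Phi_{j-1}$ is almost everywhere the maximum of the functions $\varphi_S$ coming from the children of $a$. This list of functions has length at most $AK$, where

$$
K=N^{m_j\mu_j+(m_j+1)\eta}.
$$

Discard $\mathcal P_j$. We shorten the lists by repeated refinement of the remaining tower.

Consider a cell of level $j-1$ with a list of length $K'$, and form the sets $\gamma_i$ of Lemma 2.2. By Lemmas 2.1 and 2.2, there is an $E$-system each of whose regions meets at most

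$$
A_1K'/E+A_2
$$

of these sets. Here $A_2$ depends on $E$, but $A_1$ does not. Apply Lemma 2.4 to these systems. On each new cell of level $j-1$, keep only the functions whose sets $\gamma_i$ meet it. This does not change the maximum on that cell.

The functions $\varphi_S$ are not altered in this process, so the same $A_1$ serves in every repetition. Fix $E\ge2$ so large that $A_0,A_1\le E^\eta$ and $2A_1\le E$. Repeat the refinement $t$ times, where $t$ is least with $E^{(1-\eta)t}\ge K$. The lists then have length at most

$$
(A_1/E)^tAK+2A_2\le A+2A_2.
$$

The maximum of each list therefore has bounded complexity. Since $t=O(\log N)$, the cells are still defined by $O(\log N)$ inequalities of bounded degree. The mesh is at most

$$
N^{-\mu_j}E^{-t}\le N^{-(m_j+1)\mu_j}=N^{-\mu_{j-1}}.
$$

The width is at most

$$
AN^{\mu_j+\eta}E^{(1+\eta)t}\le AN^{\mu_j+\eta}(EK)^{(1+\eta)/(1-\eta)}.
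$$

The exponent of $N$ on the right tends to $\mu_{j-1}$ as $\eta\to0$. This proves $(H_{j-1})$. ∎

## 3. Higher-Order Expansions of the Optimal Value

Let $k>0$ be real. A function $V$ has an *expansion of order $k$* at $y_0$ if there is a polynomial $T$ with

$$
V(y)=T(y)+o(|y-y_0|^k)\qquad(y\to y_0).
$$

We use the maximum norm. The lower directional derivatives in [10] are defined by

$$
\underline V^{(j)}(y_0;d^j)=j!\liminf_{h\to d,\ t\downarrow0}\frac1{t^j}\Big[V(y_0+th)-V(y_0)-\sum_{i=1}^{j-1}\frac{t^i}{i!}\underline V^{(i)}(y_0;h^i)\Big],
$$

and the upper ones analogously with $\limsup$. If $V$ has an expansion of order $k$, induction on $j\le k$ shows that both equal $T^{(j)}(y_0)d^j$ for all $d$. So an expansion settles the question raised in the introduction at that point.

To treat (P) and (1.1) together, we keep the sets $X_i$ and the operations $\operatorname{opt}_i$ of Section 2 and make the following

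**Assumption 3.1:**

(a) $F:\mathbb R^p\times X_1\times\dots\times X_s\to\mathbb R^q$ is of class $C^r$, where $r>\mu$ is an integer;

(b) $\Psi:\mathbb R^q\to\mathbb R$ is semialgebraic and nondecreasing in each variable. It may be discontinuous.

For $y=(w,u)\in\mathbb R^p\times\mathbb R^q=\mathbb R^\nu$ define

$$
V(y)=\operatorname*{opt_1}_{x_1\in X_1}\cdots\operatorname*{opt_s}_{x_s\in X_s}\ \Psi\big(F(w,x_1,\dots,x_s)+u\big).
$$

Let $e\in\mathbb R^\nu$ have $w$-coordinates $0$ and $u$-coordinates $1$. Let $R$ be the set of $y$ such that $V(y+\tau e)-V(y)=O(|\tau|)$ as $\tau\to0$.

**Theorem 3.2:** *Let Assumption 3.1 hold and let $1\le k<r/\mu$. Then $V$ has an expansion of order $k$ almost everywhere. More precisely, $R$ has null complement, and the points of $R$ without such an expansion form a set of Hausdorff dimension at most $\nu-1+k\mu/r$.*

**Proof:** *Step 1: the set $R$.* For $\rho>0$ and $y'$ near $y$, continuity of $F$ and monotonicity of $\Psi$ give $V(y')\le V(y+\rho e)$. Hence $V^+(y)=\inf_{\rho>0}V(y+\rho e)$ is upper semicontinuous. On each line parallel to $e$, it is the right-continuous version of the monotone function $V$.

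The set where $V^+(y+\tau e)-V^+(y)=O(|\tau|)$ is Borel, since rational $\tau$ suffice, and it is contained in $R$. Its complement is null by Fubini's theorem and Lebesgue's theorem on monotone functions.

For the dimension bound it suffices, by countability, to fix an integer $L\ge1$ and a cube $Y$ as in Section 2, and to consider interior points $y_0$ of $Y$ with

$$
|V(y_0+\tau e)-V(y_0)|\le L|\tau|\quad\text{for all small }|\tau|. \tag{3.1}
$$

*Step 2: approximation.* Let $N$ run through the powers of $2$. On each cube of the grid of mesh $1/N$, replace $F$ by a Taylor polynomial of degree $r-1$. On common faces use any fixed order of preference among the cubes. The resulting map $F_N$ satisfies $|F-F_N|\le\varepsilon/2$ on $Z_s$, where $\varepsilon$ is a fixed multiple of $N^{-r}$.

The function $\Phi=\Psi(F_N+u)$ satisfies the hypotheses of Theorem 2.5, with $b$ and $M$ independent of $N$. Define $\Phi_i$ by (2.1). Define $V_i$ in the same way from $\Psi(F+u)$, but with ordinary extrema, so that $V_0=V$. We claim that for some $\delta>0$, depending on $N$,

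$$
V_i(z-\varepsilon e)\le\Phi_i(z')\le V_i(z+\varepsilon e)\qquad(z,z'\in Z_i,\ |z-z'|<\delta). \tag{3.2}
$$

For $i=s$ this follows from uniform continuity of $F$ and monotonicity of $\Psi$. Suppose that it holds for $i$, and that $\operatorname{opt}_i=\sup$. The upper estimate passes to $i-1$ at once. For the lower one, fix $x_i\in X_i$. Then $V_i(z-\varepsilon e,x_i)\le\Phi_i(z',x_i')$ for all $x_i'\in X_i$ within distance $\delta$ of $x_i$. These points form a set of positive measure, so $V_i(z-\varepsilon e,x_i)\le\Phi_{i-1}(z')$. Now take the supremum over $x_i$. The case of an infimum is symmetric, and (3.2) follows.

*Step 3: the exceptional set.* Choose a noninteger $k'\in(k,r/\mu)$. Choose $\eta>0$ with $(1-\eta)r/k'\ge\mu$, and an integer $d\ge k'/\eta$. Put

$$
h=N^{-r/k'},\qquad H=h^{1-\eta}.
$$

Then $H\le N^{-\mu}$, $h=o(H)$, and $\varepsilon=O(h^{k'})=o(h)$.

Apply Theorem 2.5. Let $c$ be one of its cells and $\varphi$ the associated function. By (S1) there is a nonzero polynomial $P_\varphi$ of bounded degree such that, on every open cube avoiding its zero set:

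- $\varphi$ is of class $C^{d+1}$;
- all partial derivatives of $\varphi$ of order at most $d+1$ have constant sign;
- $|\partial_e\varphi|-2L$ has constant sign.

Zero counts as a sign here. Let $\Sigma_N$ be the union, over all cells $c$, of the points of $\bar c$ at which $P_\varphi$ or a defining polynomial of $c$ vanishes. By (S4), the $H$-neighbourhood of $\Sigma_N$ is covered by

$$
O\big(N^{\nu\mu+\eta}\,\log N\,(N^{-\mu}/H)^{\nu-1}\big)=O\big(N^{\mu+2\eta}H^{1-\nu}\big)
$$

cubes of side $H$. Summing over dyadic $N$, we see that the points lying in infinitely many of these neighbourhoods form a set of Hausdorff dimension at most

$$
\nu-1+\frac{(\mu+2\eta)k'}{(1-\eta)r}. \tag{3.3}
$$

*Step 4: polynomial approximation near the other points.* Let $y_0$ satisfy (3.1) and lie outside this set. For large $N$, the cube $U=\{|y-y_0|<H\}$ lies in $Y$ and avoids $\Sigma_N$. It meets some cell and misses the boundary of that cell, so it is contained in it. The associated function $\varphi$ is continuous on $U$ and equals $\Phi_0$ almost everywhere there. Thus (3.2) gives

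$$
V(y-\varepsilon e)\le\varphi(y)\le V(y+\varepsilon e)\qquad(y\in U). \tag{3.4}
$$

By (3.1), (3.4) and monotonicity, for large $N$,

$$
|\varphi(y_0+he)-\varphi(y_0)|\le L(h+2\varepsilon)<2Lh.
$$

Hence $|\partial_e\varphi|<2L$ at one point of $U$, and therefore throughout $U$. For $|y-y_0|\le h$, (3.4) also gives $\varphi(y-\varepsilon e)\le V(y)\le\varphi(y+\varepsilon e)$. Consequently

$$
|V(y)-\varphi(y)|\le2L\varepsilon\qquad(|y-y_0|\le h).
$$

Next we use a standard estimate (compare [4, Lemma 18]). If $g'$ is monotone on $[t-\rho,t+\rho]$, then $|g'(t)|\le2\sup|g|/\rho$. All partial derivatives of $\varphi$ of order at most $d$ are monotone on coordinate segments in $U$. Applying the estimate $d$ times with $\rho=H/(2d)$ bounds those of order $d$ by $O(H^{-d})$ on $\{|y-y_0|<H/2\}$.

Since $(h/H)^d\le h^{k'}$, Taylor's formula yields a polynomial $T_N$ of degree less than $d$ such that

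$$
|V(y)-T_N(y)|=O(h^{k'})\qquad(|y-y_0|\le h). \tag{3.5}
$$

*Step 5: passage to one polynomial.* This is Campanato's argument [6]. Expand all polynomials at $y_0$. The radii $h$ form a geometric sequence, so by (3.5) the coefficients of degree $i$ of $T_{2N}-T_N$ are $O(h^{k'-i})$. For $i<k'$, the coefficients of $T_N$ therefore converge, with error $O(h^{k'-i})$. For $i>k'$, they are themselves $O(h^{k'-i})$.

Let $T$ be formed from the limits of the coefficients of degree less than $k'$. Then (3.5) gives

$$
V(y)-T(y)=O(|y-y_0|^{k'})=o(|y-y_0|^k).
$$

Thus (3.3) bounds the dimension of the set of points under consideration that have no expansion of order $k$. Let $\eta\to0$ and $k'\to k$. ∎

A compact $C^r$ manifold, possibly with boundary or corners, is a finite union of $C^r$ images of cubes of the same dimension. Theorem 3.2 therefore applies to the problems of the introduction.

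**Corollary 3.3:** *Let $v:\mathbb R^p\to\mathbb R$ be given by (1.1), with compact manifolds $X_i$ and data of class $C^r$. For $1\le k<r/\mu$, it has an expansion of order $k$ outside a set of Hausdorff dimension at most $p-1+k\mu/r$. For $C^\infty$ data it has expansions of all orders outside a set of dimension at most $p-1$.*

**Proof:** Take $q=1$ and $\Psi(t)=t$. Then $V(w,u)=v(w)+u$ and $R=\mathbb R^{p+1}$. The exceptional set of $V$ is the product of that of $v$ with a line, so its dimension is larger by one. For $C^\infty$ data, let $r\to\infty$ for each integer $k$, and take the union over $k$. ∎

**Corollary 3.4:** *Let the data of (P) be of class $C^r$ and let*

$$
1\le k<\frac r{(n+1)(m+1)}.
$$

*Then the optimal value has an expansion of order $k$ at almost every $(w,u)$ for which (P) is feasible. At these points its lower and upper directional derivatives of all integer orders $j\le k$ are finite and equal.*

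**Proof:** The boundary of the set of feasible parameters is the graph of the continuous function $w\mapsto\min_x\max_\beta g_\beta(w,x)$, and so is null. We work in the interior, with $w$ in a bounded open set.

Map a finite union $X_1$ of $n$-cubes onto $C$, and one finite union $X_2$ of $m$-cubes onto both $Q$ and $B$, by $C^r$ maps. Put $F=(f,g)$ and

$$
\Psi(t_0,t_1)=t_0+M\,\mathbf 1_{\{t_1>0\}},
$$

where $M$ exceeds the oscillation of $f$. With this penalty, every infeasible $x$ has a larger cost than every feasible one. Hence

$$
\inf_{X_1}\sup_{X_2}\Psi(f+u_0,\ g-u)
$$

is the optimal value of (P) plus $u_0$. Apply Theorem 3.2 and Fubini's theorem. ∎

## 4. Sharpness of the Order

In this section $p=1$ and $X_i=[0,1]^{m_i}$, and the operations alternate as in (1.1). No constraints are needed.

**Theorem 4.1:** *Let $s\ge2$, let $m_1,\dots,m_s\ge1$, and let $r>\mu$ be an integer. There is a function $F$ of class $C^r$ such that, on a set of positive measure, the value (1.1) has no expansion of order $(r-1)/\mu+9/10$.*

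**Proof:** We construct small periodic values whose frequency is increased by every optimization variable. Write $\|t\|$ for the distance from $t$ to $\mathbb Z$.

*Step 1: a chain of congruences.* Let $N_0,\dots,N_m$ be positive integers. Put $M_i=N_{i+1}\cdots N_m$, with $M_m=1$, and $N=N_0\cdots N_m$. For $\xi\in\mathbb R^m$ put

$$
t_i=N_i\xi_i-\xi_{i+1}\quad(0\le i\le m),\qquad \xi_0=w,\quad\xi_{m+1}=0. \tag{4.1}
$$

Then $\sum_iM_it_i=Nw$. The numbers $t_0,\dots,t_{m-1}$ can be prescribed freely, and $M_m=1$. Hence, as $\xi$ ranges over a unit cube, $(t_0,\dots,t_m)$ ranges modulo $1$ over exactly the solutions of

$$
\sum_iM_it_i\equiv Nw\pmod 1. \tag{4.2}
$$

*Step 2: the inductive statement.* Define $\gamma_j\in(0,1)$ by

$$
1-2\gamma_s=(1-2/r)^{m_s+1},\qquad 1-\gamma_j=(1-\gamma_{j+1})^{m_j+1}\quad(j<s).
$$

We claim that for each $j$ and all large real $T$ there are an integer $N\asymp T^{\gamma_j}$ and a smooth function $F(w,x_j,\dots,x_s)$, defined on the whole space, with the following properties.

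(a) Its derivatives of orders $0,\dots,r$ are bounded independently of $T$.

(b) The function $\bar F(w,x_j)=\max_{x_{j+1}}\min_{x_{j+2}}\cdots F$, with extrema over the unit cubes, is $1$-periodic in every coordinate of $x_j$.

(c) We have $\min_{x_j}\bar F(w,x_j)=\psi(\|Nw\|)/T$. For $j=s$, $\psi(t)=t^2$. For $j<s$, $\psi$ is a $C^1$ function on $[0,\frac12]$, possibly depending on $T$, with $\psi(0)=0$ and $\frac13\le\psi'\le1$.

Let first $j=s$, and write $m=m_s$ and $\xi=x_s$. Starting with $T_m=T$, put

$$
N_i=\lceil T_i^{1/r}\rceil,\qquad T_{i-1}=T_i/N_i^2\qquad(i=m,\dots,0).
$$

Then $T_i=T/M_i^2$, and $N^2=T/T_{-1}\asymp T^{2\gamma_s}$. Choose a smooth $1$-periodic function $\chi$ with $\chi(t)\ge\|t\|^2$, and with equality for $\|t\|\le\frac14$. Using (4.1), set

$$
F=(m+1)\sum_{i=0}^m\frac{\chi(t_i)}{T_i}.
$$

Property (a) holds because $N_i^r=O(T_i)$, and (b) is clear. By (4.2) and the Cauchy–Schwarz inequality,

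$$
TF\ge\Big(\sum_iM_i\|t_i\|\Big)^2\ge\|Nw\|^2.
$$

Equality is attained when $t_i\equiv\pm\|Nw\|/((m+1)M_i)$ with a suitable common sign. This proves (c).

*Step 3: adding a level.* Suppose that the claim holds for $j+1$. Write $m=m_j$ and $\xi=x_j$. Starting with $T_m=T$, let $F_i,N_i,\psi_i$ be the objects of level $j+1$ belonging to $T_i$, and put $T_{i-1}=T_i/N_i$. All $T_i=T/M_i$ tend to infinity with $T$, and $N=T/T_{-1}\asymp T^{\gamma_j}$. Define

$$
G_i(t,x_{j+1},\dots)=\frac{\psi_i(\frac12)}{T_i}-F_i\Big(\frac{t+\frac12}{N_i},x_{j+1},\dots\Big),\qquad
\omega_i(t)=\psi_i(\tfrac12)-\psi_i(\tfrac12-t).
$$

Then

$$
\max_{x_{j+1}}\min_{x_{j+2}}\cdots G_i=\omega_i(\|t\|)/T_i\ge0.
$$

The function $\omega_i$ is strictly increasing on $[0,\frac12]$, with $\omega_i(0)=0$ and $\omega_i'\le1$. Moreover,

$$
\omega_i'(t)\ge\tfrac13\quad\text{whenever}\quad t+\omega_i(t)\le\tfrac12. \tag{4.3}
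$$

This follows from (c) if $j+1<s$. If $j+1=s$, then $\omega_i(t)=t-t^2$, and the condition in (4.3) forces $t<\frac13$.

Choose smooth functions $\theta_0,\dots,\theta_m$ with values in $[0,1]$ and disjoint supports inside $X_{j+1}$, each equal to $1$ on a cube of side $1/J$. They and $J$ are independent of $T$. Using (4.1), set

$$
F=(m+1)\sum_{i=0}^m\theta_i(x_{j+1})\,G_i(t_i,Jx_{j+1},x_{j+2},\dots,x_s).
$$

The affine function $(t_i+\frac12)/N_i$ has coefficients of modulus at most $1$, so (a) holds. Nonnegative factors commute with the inner extrema, and each $\theta_i$ equals $1$ on a full period of the corresponding inner value. Therefore

$$
\bar F(w,\xi)=(m+1)\max_i\frac{\omega_i(\|t_i\|)}{T_i},
$$

which gives (b).

To prove (c), put

$$
a_i(z)=\omega_i^{-1}(z/M_i),\qquad \sigma(z)=\sum_iM_ia_i(z).
$$

The increasing function $\sigma$ reaches $\frac12$ at some $z_1$, before any $a_i$ does. By (4.2), for $0\le z\le z_1$ there is a $\xi$ with $\bar F\le(m+1)z/T$ if and only if $\|Nw\|\le\sigma(z)$. So the formula in (c) holds with $\psi=(m+1)\sigma^{-1}$.

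Let $z\le z_1$ and $i'\ne i$. Since $\omega_{i'}'\le1$, we have $M_{i'}a_{i'}\ge z\ge\omega_i(a_i)$. Hence $a_i+\omega_i(a_i)\le\sigma(z)\le\frac12$. By (4.3),

$$
m+1\le\sigma'(z)=\sum_i\frac1{\omega_i'(a_i)}\le3(m+1).
$$

Thus $\frac13\le\psi'\le1$, and the claim is proved.

*Step 4: superposition.* Let $k>1/\gamma_1$. For $i=1,2,\dots$ choose smooth functions $\theta_i$ with values in $[0,1]$ and disjoint supports inside $X_1$, each equal to $1$ on a cube of side $1/J_i$. Put $\tau_i=2^{-i-2}$. Now let $F_i,N_i,\psi_i$ denote the objects of level $1$ for numbers $T_i$ to be chosen. Set

$$
F=\sum_{i\ge1}c_i\,\theta_i(x_1)\Big[F_i(w,J_ix_1,x_2,\dots,x_s)-\frac{\psi_i(\tau_i)}{T_i}\Big].
$$

By (a), we can choose $c_i>0$, independently of $T_i$, so that the $i$th term has $C^r$ norm at most $2^{-i}$. Then $F$ is of class $C^r$. Since $k\gamma_1>1$, we can next choose $T_i\to\infty$ so that $c_i\tau_i/(3T_i)\ge N_i^{-k}$. The value (1.1) is

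$$
v(w)=\min\Big\{0,\ \inf_i\frac{c_i}{T_i}\big[\psi_i(\|N_iw\|)-\psi_i(\tau_i)\big]\Big\}.
$$

It vanishes on the set

$$
W=\{w\in[0,1]:\|N_iw\|\ge\tau_i\text{ for all }i\},
$$

which has measure at least $\frac12$. At every multiple of $1/N_i$ it is at most $-N_i^{-k}$.

Suppose that $v$ has an expansion of order $k$ at a nonisolated point $w_0$ of $W$. Its polynomial is $o(|w-w_0|^k)$ along a sequence in $W$, so all its terms of degree at most $k$ at $w_0$ vanish. Hence $v(w)=o(|w-w_0|^k)$. This is impossible, because for each $i$ a multiple of $1/N_i$ lies within $1/N_i$ of $w_0$. Thus expansions of order $k$ fail on a set of positive measure.

*Step 5: the exponent.* Put $\rho=(r-1)/\mu\ge1$ and $\mu'=\mu/(m_s+1)\ge2$. We use the elementary inequalities

$$
1-x\le\exp\Big(-\frac1{1/x-1/2}\Big)\quad(0<x<1),\qquad
\frac1{1-\exp(-z)}\le\frac1z+\frac12+\frac z{12}\quad(z>0).
$$

They give $1-2\gamma_s\le\exp(-2/(\rho\mu'))$, and hence

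$$
\frac1{\gamma_s}\le\rho\mu'+1+\frac1{3\rho\mu'}\le\rho\mu'+\frac76.
$$

Applying them again, we obtain $1-\gamma_1=(1-\gamma_s)^{\mu'}\le\exp(-1/(\rho+\frac13))$ and

$$
\frac1{\gamma_1}\le\rho+\frac13+\frac12+\frac1{16}<\rho+\frac9{10}.
$$

So $k=\rho+\frac9{10}$ is admissible in Step 4. ∎

Corollaries 3.3 and 3.4 and Theorem 4.1 prove (1.2). Taking $r=k\mu+1$ gives the following.

**Corollary 4.2:** *Let $s\ge2$ and let $k\ge1$ be an integer. For data of class $C^{k\mu+1}$ on compact manifolds, the value (1.1) has an expansion of order $k$ almost everywhere. For every choice of the positive dimensions $m_i$, there are such data for which expansions of order $k+1$ fail on a set of positive measure. The same holds for the optimal value of (P) on its set of feasible parameters $(w,u)$, with $\mu=(n+1)(m+1)$.*

**Remarks:** (α) The level $u$ cannot be fixed in Corollary 3.4. Take $C=[0,1]$, $f=-x$ and $g=x\zeta(w)$, where $\zeta\ge0$ is smooth and vanishes exactly on a Cantor set of positive measure. For $u=0$, the optimal value is discontinuous at every point of that set.

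(β) The arbitrary compact index spaces allowed in [10] are too general for such a theorem. Every Lipschitz convex function on a compact interval is the maximum of a compact family of affine functions.

(γ) For $s\ge2$ alternating operations, $\mu$ cannot be replaced by a smaller number in Theorem 2.5. Otherwise the proof of Theorem 3.2 would contradict Theorem 4.1 for large $r$.

(δ) We do not determine the exact position of $\kappa$ in the interval (1.2). The results concern almost all parameters, and a prescribed parameter may belong to the exceptional set.
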